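# Conditioning Limits for Adaptively Regularised Poisson Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Power and Pryer replace the regularisation parameter $\alpha$ of a Poisson control problem by an elementwise function $\alpha_h\in[\alpha,1]$. One motivation is the observed growth $h^{-2}\alpha^{-1/2}$ of the condition number of the unpreconditioned system. We ask how far any choice of $\alpha_h$ can reduce this growth if the relative energy error must stay below a fixed $\varepsilon$. We use linear elements on sufficiently fine, quasi-uniform, nonobtuse meshes of a convex domain.

For smooth, compactly supported targets the optimal order is $h^{-2}\alpha^{-1/4}$, and a constant parameter attains it. For the one-dimensional boundary layer, and for indicator functions of interior subdomains with smooth connected boundary, the answer jumps at the accuracy $\varepsilon_*=\sqrt{2/(e^\pi-1)}\approx0.30$. Above this threshold the optimal order is $h^{-2}\alpha^{-1/8}$. Below it, the order cannot be improved at all for the boundary layer, while in the plane the optimum is $h^{-2}\alpha^{-7/24}$ up to a logarithm. In three dimensions we prove the lower bound $h^{-2}\alpha^{-5/24}$ below the threshold, without a matching construction.

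**Keywords:** PDE-constrained optimal control, Adaptive regularisation, Finite element methods, Condition numbers, Lower bounds

## 1 Introduction

Tracking problems governed by elliptic equations become singularly perturbed when the cost $\alpha$ of the control is small. Their solutions develop layers and their discretisations become ill-conditioned. For a constant parameter these effects are well understood. Quasi-best approximation is studied in [5], and there are preconditioners whose performance does not depend on $\alpha$ [10, 12].

A more recent approach lets the parameter vary in space. Langer, Löscher, Steinbach and Yang tie it to the local mesh size and obtain good approximations of the target, together with Schur complements that are spectrally equivalent to the mass matrix [7, 8]. Power and Pryer [11] instead keep the problem with the given $\alpha$ as the object of interest. They approximate it by an inconsistent scheme with an elementwise parameter $\alpha_h\ge\alpha$, selected by an a posteriori estimator.

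The experiments in [11, Section 5.5] indicate a condition number of order $h^{-2}\alpha^{-1/2}$ when $\alpha_h=\alpha$, and this is offered in support of enlarging the parameter adaptively. Enlarging it also increases the error, and we know of no analysis of this trade-off. The difficulty is that $\alpha_h$ may have large contrast and arbitrarily fine structure.

In this paper we minimise the condition number over all $\alpha_h$ whose relative energy error is at most $\varepsilon$, for the three types of target tested in [11]. We use linear elements on quasi-uniform nonobtuse meshes of a convex domain. For fixed $\varepsilon$, small $\alpha$ and sufficiently small $h$, the minimum has order $h^{-2}\alpha^{-\gamma}$, with the following exponents. Here
$$\varepsilon_*:=\sqrt{2/(e^\pi-1)}.$$

| Target | $\gamma$ for $\varepsilon<\varepsilon_*$ | $\gamma$ for $\varepsilon>\varepsilon_*$ | $\gamma$ for the best constant $\alpha_h$ |
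|---|---|---|---|
| Smooth, compactly supported | $1/4$ | $1/4$ | $1/4$ |
| Boundary layer, 1D | $1/2$ | $1/8$ | $1/2$ |
| Indicator function, 2D | $7/24$, up to a logarithm | $1/8$ | $1/2$ |
| Indicator function, 3D | between $5/24$ and $1/2$ | $1/8$ | $1/2$ |

The threshold comes from the overshoot of the optimal state beside a jump. It is the relative distance from the optimal layer profile to the best profile without overshoot. A more accurate state must overshoot, and only a small flux can pass through the overshoot region. This limits the size of $\alpha_h$ there.

Our lower bounds combine the classical complementary energy principle with testing by truncations of the solution. The latter goes back to Stampacchia [13] and, on meshes with an angle condition, to Ciarlet and Raviart [2]. Our planar construction uses thin, highly conducting inclusions, a device familiar from high-contrast homogenisation [1].

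Section 2 introduces the problem and a reduced energy. Section 3 relates the condition number to a Rayleigh quotient. Section 4 contains the lower and upper bounds. Section 5 treats constant parameters and parameters accepted by the estimator of [11].

## 2 Optimal Control Problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex polytope, with $\Omega=(0,1)$ if $n=1$. We write $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$ for the norm and inner product of $L^2(G)$, dropping $G$ when $G=\Omega$. With the Dirichlet Laplacian we set $\langle v,w\rangle_{-1}:=\langle v,(-\Delta)^{-1}w\rangle$, so that $\|v\|_{-1}=\sup_{\psi\in H^1_0}\langle v,\psi\rangle/\|\nabla\psi\|$.

Throughout, $\alpha>0$ is sufficiently small and
$$\ell:=\alpha^{1/4}.$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\alpha$, $h$ and $\alpha_h$. They may depend on the domain, the target, the accuracy $\varepsilon$ and the mesh family. The symbol $o(1)$ refers to $\alpha\to0$.

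### 2.1 Optimality Conditions

Given $d\in L^2(\Omega)$, we minimise $\frac12\|u-d\|^2+\frac\alpha2\|f\|^2$ subject to $-\Delta u=f$ and $u\in H^1_0(\Omega)$. For a measurable $a:\Omega\to[\alpha,1]$, let $(u_a,z_a)\in X:=H^1_0(\Omega)^2$ solve
$$\langle a\nabla u_a,\nabla\varphi\rangle=\langle z_a,\varphi\rangle,\qquad \langle\nabla z_a,\nabla\psi\rangle+\langle u_a,\psi\rangle=\langle d,\psi\rangle\qquad\forall(\varphi,\psi)\in X.\tag{1}$$
This problem is coercive. For $a=\alpha$ it is the optimality system, whose solution we denote by $(u,z)$. As in [11], errors are measured in the norm
$$\|(v,w)\|_X^2:=\alpha\|\nabla v\|^2+\|\nabla w\|^2.$$

We consider the following targets, each independent of $\alpha$.

**Example 1 (Smooth target).** $0\ne d\in C_c^\infty(\Omega)$.

**Example 2 (Boundary layer).** $n=1$ and $d=1$. We put $D:=\Omega$.

**Example 3 (Discontinuous target).** $n\in\{2,3\}$ and $d=\mathbf 1_D$, where $D$ is a domain with smooth connected boundary and $\overline D\subset\Omega$.

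### 2.2 Reduced Formulation

Eliminating $z_a=(-\Delta)^{-1}(d-u_a)$ gives $\langle a\nabla u_a,\nabla v\rangle+\langle u_a-d,v\rangle_{-1}=0$ for all $v\in H_0^1(\Omega)$. On $H^1_0(\Omega)$ define
$$|||v|||_a^2:=\int a|\nabla v|^2+\|v\|_{-1}^2,\qquad \mu(a):=\inf_{v\neq0}\frac{|||v|||_a^2}{\|v\|^2},\qquad J(w):=\alpha\|\nabla w\|^2+\|w-d\|_{-1}^2.$$
The functional $J$ is a quadratic analogue of the $H^{-1}$ fidelity model of [9]. Its minimiser is $u$, and
$$J(u)=\|(u,z)\|_X^2,\qquad J(w)-J(u)=|||w-u|||_\alpha^2,\qquad \|(u-u_a,z-z_a)\|_X=|||u-u_a|||_\alpha.\tag{2}$$
The inequality $\|v\|^2\le\|\nabla v\|\|v\|_{-1}$ gives
$$2\ell^2\|v\|^2\le|||v|||_\alpha^2.\tag{3}$$
Finally, since $a\ge\alpha$, every $w\in H^1_0(\Omega)$ satisfies
$$|||u_a-w|||_\alpha\le|||u_a-w|||_a=\sup_{|||v|||_a=1}\mathcal R(v),\qquad \mathcal R(v):=\langle a\nabla w,\nabla v\rangle+\langle w-d,v\rangle_{-1}.\tag{4}$$

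## 3 Finite Element Discretisation

We use a shape-regular, quasi-uniform family of conforming simplicial meshes without obtuse dihedral angles, and always assume that
$$h\le\alpha^{1/2}=\ell^2.$$
Let $V_h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions, $\mathcal I_h$ the nodal interpolant and $\Pi_h$ the Ritz projection. We use two standard facts [3]: the $L^2$ projection onto $V_h$ is $H^1$-stable, and $\|\psi-\Pi_h\psi\|\lesssim h\|\nabla\psi\|$. By the angle condition, affine functions on an element $T$ satisfy
$$\int_T\nabla v\cdot\nabla w=\sum_{\{x,x'\}}\tau^T_{xx'}\,(v(x)-v(x'))(w(x)-w(x')),\qquad\tau^T_{xx'}\ge0,\tag{5}$$
where the sum runs over pairs of vertices.

Let $\alpha_h$ be elementwise constant with values in $[\alpha,1]$. The scheme of [11] is (1), posed on $V_h^2$ with $a=\alpha_h$. We denote its solution by $(u_h,z_h)$ and set $(e_u,e_z):=(u-u_h,z-z_h)$. We call $\alpha_h$ **$\varepsilon$-accurate** if
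$$\|(e_u,e_z)\|_X\le\varepsilon\|(u,z)\|_X.$$

In the nodal basis the system matrix is
$$\mathsf A=\begin{pmatrix}\mathsf K_{\alpha_h}&-\mathsf M\\ \mathsf M&\mathsf K\end{pmatrix},$$
with mass matrix $\mathsf M$, stiffness matrix $\mathsf K$ and weighted stiffness matrix $\mathsf K_{\alpha_h}$. We write $\operatorname{cond}\mathsf A:=\|\mathsf A\|_2\|\mathsf A^{-1}\|_2$. Let $\mu_h$ be the infimum defining $\mu(\alpha_h)$, restricted to $V_h$.

**Lemma 3.1 (Condition number).** *We have $\operatorname{cond}\mathsf A\asymp h^{-2}\mu_h^{-1}$. If $\mu_h$ is below a fixed constant, the same holds for the ratio of the largest and smallest moduli of the eigenvalues of $\mathsf A$.*

*Proof.* Quasi-uniformity gives $\|\mathsf A\|_2\asymp h^{n-2}$ and $\lambda_{\min}(\mathsf K)\gtrsim h^n$, and the eigenvalues of $\mathsf M$ have order $h^n$. Put $\mathsf S:=\mathsf K_{\alpha_h}+\mathsf M\mathsf K^{-1}\mathsf M$ and $\mathsf B:=\mathsf K^{-1}\mathsf M$. Then
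$$\mathsf A^{-1}=\begin{pmatrix}\mathsf S^{-1}&\mathsf S^{-1}\mathsf B^T\\-\mathsf B\mathsf S^{-1}&\mathsf K^{-1}-\mathsf B\mathsf S^{-1}\mathsf B^T\end{pmatrix}.$$
Here $\|\mathsf B\|_2\lesssim1$, and $\mathsf S\le C\mathsf K$ by the Poincaré inequality. Hence $\|\mathsf A^{-1}\|_2\asymp\|\mathsf S^{-1}\|_2$. The matrix $\mathsf M\mathsf K^{-1}\mathsf M$ represents the squared discrete $H^{-1}$ norm. On $V_h$ this is equivalent to $\|\cdot\|_{-1}^2$, by stability of the $L^2$ projection. Thus $\lambda_{\min}(\mathsf S)\asymp h^n\mu_h$, which proves the first claim.

For $0\le t\le\lambda_{\min}(\mathsf K)/2$, the matrix $\mathsf S_t:=\mathsf K_{\alpha_h}+\mathsf M(\mathsf K-t)^{-1}\mathsf M$ lies between $\mathsf S$ and $2\mathsf S$. If $\mu_h$ is small, continuity gives $t\in(0,2\lambda_{\min}(\mathsf S)]$ with $\lambda_{\min}(\mathsf S_t)=t$. This $t$ is an eigenvalue of $\mathsf A$. The spectral radius of $\mathsf A$ is at least the mean of its diagonal entries, which has order $h^{n-2}$. The second claim follows, since the eigenvalue ratio never exceeds $\operatorname{cond}\mathsf A$. ∎

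Our bounds therefore also apply to the eigenvalue ratio computed in [11].

**Remark (Constant parameters).** If $\alpha_h=\beta$ is constant, then $\mu_h\ge2\beta^{1/2}$ as in (3). Conversely, fix $0\neq\chi\in C_c^\infty(\Omega)$ and take $v=\mathcal I_h(\chi\cos kx_1)$ with $k=\beta^{-1/4}$. Then $\|v\|\asymp1$, $\|\nabla v\|\lesssim k$ and $\|v\|_{-1}\lesssim k^{-1}+hk\lesssim k^{-1}$. Hence
$$\operatorname{cond}\mathsf A\asymp h^{-2}\beta^{-1/2},\tag{6}$$
which is the law observed in [11].

**Lemma 3.2 (Discrete and continuous problems).**

*(i) If $\alpha_h$ is $\varepsilon$-accurate, then*
$$J(u_h)\le(1+\varepsilon^2+O(\ell))J(u),\qquad\|\nabla z_h\|+\int\alpha_h|\nabla u_h|^2\lesssim J(u)^{1/2}.$$

*(ii) Fix $\alpha$ and $a$ with $J(u_a)<(1+\varepsilon^2)J(u)$, and let $\alpha_h$ be the elementwise mean of $a$. For sufficiently small $h$, it is $\varepsilon$-accurate and $\mu_h\ge\mu(a)/2$.*

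*Proof.* (i) The second equation of (1) gives $\langle e_u,\psi_h\rangle=-\langle\nabla e_z,\nabla\psi_h\rangle$ on $V_h$. Taking $\psi_h=\Pi_h\psi$ and using (3), we find
$$\|e_u\|_{-1}\le\|\nabla e_z\|+Ch\|e_u\|\le\|\nabla e_z\|+C\ell\,|||e_u|||_\alpha.$$
Thus $|||e_u|||_\alpha\le(1+O(\ell))\|(e_u,e_z)\|_X$, and (2) gives the first bound. The triangle inequality bounds $\|\nabla z_h\|$. Lastly,
$$\int\alpha_h|\nabla u_h|^2=\langle z_h,u_h\rangle\le\|\nabla z_h\|\|u_h\|_{-1},$$
and $\|u_h\|_{-1}\lesssim1$ because $J(u_h)\lesssim J(u)\le J(0)$.

(ii) The functions $\alpha_h$ are bounded and converge to $a$ in measure. Hence $(\alpha_h-a)\nabla u_a\to0$ in $L^2$, and Strang's lemma gives $(u_h,z_h)\to(u_a,z_a)$ in $X$. Accuracy follows from (2).

Along a sequence $h\to0$ with $\mu_h$ bounded, the $L^2$-normalised minimisers $v_h$ have a subsequence converging to some $v$, weakly in $H^1$ and strongly in $L^2$. Then $\alpha_h^{1/2}\nabla v_h\rightharpoonup a^{1/2}\nabla v$. Lower semicontinuity gives $\liminf\mu_h\ge\mu(a)$. ∎

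## 4 Condition Number Estimates

Our main results are the following two theorems. In both, the target and $\varepsilon>0$ are fixed and $\alpha$ is sufficiently small.

**Theorem 4.1 (Lower bound).** *For $h\le\alpha^{1/2}$, every $\varepsilon$-accurate $\alpha_h$ satisfies*
$$h^2\operatorname{cond}\mathsf A\gtrsim\begin{cases}\alpha^{-1/4}&\text{in Example 1},\\ \alpha^{-1/8}&\text{in Examples 2 and 3}.\end{cases}$$
*If $\varepsilon<\varepsilon_*$, the bound for Examples 2 and 3 improves to*
$$h^2\operatorname{cond}\mathsf A\gtrsim\begin{cases}\alpha^{-1/2}&\text{if }n=1,\\ \alpha^{-7/24}|\log\alpha|^{-1}&\text{if }n=2,\\ \alpha^{-5/24}&\text{if }n=3.\end{cases}$$

**Theorem 4.2 (Upper bound).** *There is $h_0(\alpha)>0$ such that, for each mesh with $h\le h_0(\alpha)$, some $\varepsilon$-accurate $\alpha_h$ satisfies*
$$h^2\operatorname{cond}\mathsf A\lesssim\begin{cases}\alpha^{-1/2}&\text{in all three examples},\\ \alpha^{-1/4}&\text{in Example 1, with }\alpha_h\text{ constant},\\ \alpha^{-1/8}&\text{in Examples 2 and 3, if }\varepsilon>\varepsilon_*,\\ \alpha^{-7/24}&\text{in Example 3, if }n=2.\end{cases}$$

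**Remark (Shape of the parameters).** In the third case the parameter has order $\alpha^{5/8}$ in the layer and equals $1$ elsewhere. In the fourth it alternates between $1$ and a value of order $\alpha^{7/8}$, on about $\alpha^{-1/24}$ nested strips. In both cases $\min\alpha_h/\alpha\to\infty$.

We need three lemmata for Examples 2 and 3. Let $\Gamma:=\partial D$, with counting measure if $n=1$. Let $\ell y$ be the signed distance to $\Gamma$, positive in $D$. Put $\nu:=\ell\nabla y$ and $N_B:=\{x\in\Omega:|y|<B\}$. Near $\Gamma$ we use normal coordinates $(y,s)$, $s\in\Gamma$. For fixed $B$ we have $dx=\ell(1+O(\ell))\,dy\,ds$ on $N_B$. Set
$$\sigma:=1\ \text{ if }n=1,\qquad\sigma:=\tfrac12\operatorname{sign}y\ \text{ if }n\ge2,\qquad m:=|\sigma||\Gamma|.$$

A *profile* is a compactly supported Lipschitz function $V$ on $[0,\infty)$ with $V(0)=1$. We associate with it
$$w_V:=d-\sigma V(|y|)\in H_0^1(\Omega),\qquad j(V):=\int_0^\infty\Big[V'(t)^2+\Big(\int_t^\infty V\Big)^2\Big]dt.$$

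**Lemma 4.3 (Layer functions).** *Suppose that $w-d=\partial_yW$, where $W$ is Lipschitz, $|W|\lesssim1$, and $W=0$ outside $N_B$ for a fixed $B$. Then*
$$\|w-d\|_{-1}\le\ell\|W\|+O(\ell^2),\qquad|\langle w-d,v\rangle_{-1}|\lesssim\ell^2\|v\|_{-1}^{1/2}\|v\|^{1/2}.$$
*In particular, $J(w_V)=m\ell^3(j(V)+o(1))$ for every profile $V$.*

*Proof.* For $\psi\in H_0^1(\Omega)$, integration by parts gives
$$\langle w-d,\psi\rangle=-\ell\int W(\nu\cdot\nabla\psi+\psi\operatorname{div}\nu).$$
The multiplicative trace inequality on the level sets of $y$ yields $\int_{N_B}|f|\lesssim\ell\|f\|^{1/2}\|f\|_{H^1}^{1/2}$. Applying it to $\psi$ proves the first bound. For the second, take $\psi=(-\Delta)^{-1}v$ and apply it to $\nabla\psi$ as well, using $\|\psi\|_{H^2}\lesssim\|v\|$ on convex domains [6].

For $w_V$ we take $W=|\sigma|\int_{|y|}^\infty V$, which gives $J(w_V)\le m\ell^3(j(V)+o(1))$. For the reverse inequality, test with $\psi=\sigma P(|y|)$, where $P$ is Lipschitz and compactly supported with $P(0)=0$. The derivatives of such functions are dense in $L^2(0,\infty)$, so $\|w_V-d\|_{-1}\ge(1-o(1))\ell\|W\|$. ∎

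Two functions determine the threshold. With $L:=\pi/\sqrt2$ and $\vartheta:=(L-t)/\sqrt2$, let
$$V_0(t):=e^{-t/\sqrt2}\cos(t/\sqrt2),\qquad V_*(t):=\frac{\sinh\vartheta\,\sin\vartheta}{\sinh(\pi/2)}\,\mathbf 1_{[0,L]}(t).$$
They solve $V''''=-V$ on $(0,\infty)$ and $(0,L)$ respectively, with $V(0)=1$ and $V''(0)=0$. The function $V_*$ is nonincreasing. At $t=L^-$ it satisfies
$$V_*=V_*'=V_*'''=0,\qquad V_*''=p:=1/\sinh(\pi/2)>0.$$
On these intervals $\int_t^\infty V=V'''(t)$, and two integrations by parts give $j(V)=-V'(0)$. Therefore
$$j_0:=j(V_0)=\frac1{\sqrt2},\qquad j_*:=j(V_*)=\frac{\coth(\pi/2)}{\sqrt2}=(1+\varepsilon_*^2)\,j_0.\tag{7}$$
A *truncation* of $V_0$ is a profile $\chi(t/B)V_0(t)$, where $\chi$ is a fixed smooth cutoff equal to $1$ near $0$. Its energy $j$ tends to $j_0$ as $B\to\infty$.

**Lemma 4.4 (Energy and overshoot).**

*(i) If $w\in H_0^1(\Omega)$ and $J(w)\lesssim\ell^3$, then $\|\nabla w\|^2\lesssim\ell^{-1}$ and $\|w-d\|^2\lesssim\ell$.*

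*(ii) We have $J(u)=m\ell^3(j_0+o(1))$.*

*(iii) For each $\bar\jmath<j_*$ there are $B,c>0$ such that $J(w)\le m\ell^3\bar\jmath$ implies*
$$|\{x\in N_B:\sigma(w-d)>2c\}|\gtrsim\ell.$$

*Proof.* The gradient bound in (i) is immediate. For a fixed profile $V$, we have $|||w-w_V|||_\alpha\le J(w)^{1/2}+J(w_V)^{1/2}\lesssim\ell^{3/2}$. Now (3) and $\|w_V-d\|^2\lesssim\ell$ give the second bound.

Let $P,Q$ be compactly supported Lipschitz functions on $[0,\infty)$ with $P(0)=0$. Put $\mathbf q:=\ell^{-1}|\sigma|Q(|y|)\nu$ and $\psi:=\ell^2\sigma P(|y|)\in H_0^1(\Omega)$. Completing squares gives
$$J(w)\ge2\alpha\langle\mathbf q,\nabla w\rangle-\alpha\|\mathbf q\|^2+2\langle d-w,\psi\rangle-\|\nabla\psi\|^2.$$
By the divergence theorem,
$$\langle\mathbf q,\nabla w\rangle=\langle\operatorname{div}\mathbf q,d-w\rangle+m\ell^{-1}Q(0).$$
Moreover, $\alpha\operatorname{div}\mathbf q=\ell^2\sigma Q'(|y|)+O(\ell^3)$, with support of measure $O(\ell)$. For $w$ as in (i) we obtain
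$$J(w)\ge m\ell^3\Big(2Q(0)-\int_0^\infty(Q^2+P'^2)\Big)-2\ell^2\int(P+Q')(|y|)\,\sigma(w-d)-O(\ell^4).\tag{8}$$

To prove (ii), let $V$ be a truncation of $V_0$. Lemma 4.3 bounds $J(u)\le J(w_V)$ from above. For the lower bound, take $w=u$, $Q=-V'$ and $P=V''$ in (8). Then $P+Q'=0$, and the bracket tends to $2j_0-j_0$ as the truncation is removed.

To prove (iii), take $Q=-V_*'$. Let $P=V_*''$ on $[0,L]$, and let $P$ decrease linearly from $p$ to $0$ on $[L,B]$. Then $0\le P+Q'\le p$, and the bracket in (8) equals $j_*-p^2/(B-L)$. Choose $B$ so that this exceeds $\bar\jmath$. It follows that
$$\int_{N_B}(\sigma(w-d))_+\gtrsim\ell.$$
Since $|N_B|\lesssim\ell$, for small $c$ at least half of this integral comes from the set where $\sigma(w-d)>2c$. The Cauchy–Schwarz inequality and (i) bound the measure of that set from below. ∎

For $0<t\le\ell$ define
$$\omega(t):=\ell^2\ \ (n=1),\qquad\omega(t):=t|\log t|\ \ (n=2),\qquad\omega(t):=t^{2/3}\ \ (n=3).$$

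**Lemma 4.5 (Level set test functions).** *Let $\alpha_h$ be $\varepsilon$-accurate and let $k$ be an integer with $1\le k\le\ell^{-1/2}$. Then*
$$\mu_h\lesssim k^2F/\ell+\omega(\ell/k)\tag{9}$$
*holds with $F=\int\alpha_h|\nabla u_h|^2$. If $\varepsilon<\varepsilon_*$, it also holds with $F=\ell^2\omega(\ell)^{1/2}$.*

*Proof.* Lemmata 3.2 and 4.4 give
$$\|u_h-d\|^2\lesssim\ell,\qquad\|\nabla u_h\|^2\lesssim\ell^{-1},\qquad\|\nabla z_h\|\lesssim\ell^{3/2}.\tag{10}$$

*Step 1: an interval of levels.* For the first assertion put $I=[\frac14,\frac34]$, $c=\frac14$ and $B=1$. For the second, (7) and Lemma 3.2 allow us to apply Lemma 4.4(iii) to $u_h$, and we take $B,c$ from there. If at least half of the overshoot set lies in $D$, put $I=[1+c,1+2c]$. Otherwise put $I=[-2c,-c]$. The chosen part of the overshoot set projects onto a subset of $\Gamma$ of measure $\gtrsim1$.

Consider the $s\in\Gamma$ for which $|u_h-d|\ge c/2$ along the whole normal segment $B<|y|<B'$ on at least one side of $\Gamma$. By (10), they have measure $\lesssim1/(B'-B)$. Fix $B'$ large. Then the range of $u_h$ on the normal segment $|y|<B'$ contains $I$ for a set of $s$ of measure $\gtrsim1$. When $n=1$ we also use that $u_h=0$ on $\Gamma$.

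For $n\ge2$ put $\Omega_*:=\Omega$. For $n=1$ the exceptional set is empty, and by reflection we may assume that the segment just found starts at $0$. On each element $u_h$ varies by at most $h^{1/2}\|u_h'\|=o(1)$. There is therefore a node $x_*$ with $B\ell\le x_*\lesssim\ell$ and $|u_h(x_*)-1|<c$. Put $\Omega_*:=(0,x_*)$. The range of $u_h$ on $\Omega_*$ contains $I$.

In every dimension, integration along normals now gives
$$\int_{\Omega_*\cap\{u_h\in I'\}}|\nabla u_h|\gtrsim|I'|\qquad\text{for all intervals }I'\subset I.\tag{11}$$

*Step 2: small supports.* If $v$ is supported in a subset of $\overline{\Omega_*}$ of measure $\lesssim t$, then
$$\|v\|_{-1}^2\lesssim\omega(t)\|v\|^2.\tag{12}$$
For $n=1$ this follows from the Poincaré inequality on $(0,x_*)$. For $n=3$ it follows from $H^1_0\subset L^6$ and Hölder's inequality. For $n=2$ use $\|\psi\|_{L^q}\lesssim\sqrt q\,\|\nabla\psi\|$ with $q=2+|\log t|$ (see [4, Section 7.8]).

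There are only $O(\ell h^{-n})$ nodes at which $\operatorname{dist}(u_h,\{0,1\})\ge c$. Indeed, $O(h^{1-n})$ elements meet $\Gamma$. Every other element containing such a node contributes $\gtrsim h^n$ to $\|u_h-d\|^2$.

*Step 3: selection of a test function.* Divide $I$ into $k$ equal intervals $I_i$. Set
$$\phi_i(t):=\operatorname{dist}(t,\mathbb R\setminus I_i),\qquad\Phi(t):=\int_0^t\mathbf 1_I,\qquad v_i:=\mathbf 1_{\Omega_*}\mathcal I_h\phi_i(u_h)\in V_h.$$
For real $t,t'$ we have
$$\sum_i(\phi_i(t)-\phi_i(t'))^2\le(\Phi(t)-\Phi(t'))(t-t')\le(t-t')^2.$$
By (5),
$$\sum_i\int\alpha_h|\nabla v_i|^2\le F_I:=\int_{\Omega_*}\alpha_h\nabla u_h\cdot\nabla\mathcal I_h\Phi(u_h)\le\int\alpha_h|\nabla u_h|^2.$$
We also have
$$\sum_i|\operatorname{supp}v_i|\lesssim\ell,\qquad\sum_i\int_{\{u_h\in I_i\}}|\nabla u_h|^2\lesssim\ell^{-1},\qquad\sum_i\|v_i-\phi_i(u_h)\|_{\Omega_*}^2\lesssim\ell^3.$$
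The first of these follows from the node count and the second from (10). For the third, the interpolation error on $T$ is at most $|u_h(T)\cap I_i|$, and these lengths sum to at most $h|\nabla u_h|$.

Choose $i$ for which each of the four summands is at most $5/k$ times the corresponding sum. Let $I'$ be the middle half of $I_i$. By (11) and the Cauchy–Schwarz inequality,
$$k^{-2}\lesssim|\Omega_*\cap\{u_h\in I'\}|\,(k\ell)^{-1}.$$
Hence $\|\phi_i(u_h)\|_{\Omega_*}^2\gtrsim\ell/k^3$. The squared interpolation error is $\lesssim\ell^3/k\le\ell^2/k^3$, so $\|v_i\|^2\gtrsim\ell/k^3$ too. Inserting $v_i$ in the Rayleigh quotient and using (12) gives (9) with $F=F_I$. This proves the first assertion.

*Step 4: the flux through the overshoot.* In the second case, $\Phi$ vanishes on $[-c,1+c]$. Thus $\varphi_h:=\mathbf 1_{\Omega_*}\mathcal I_h\Phi(u_h)$ belongs to $V_h$, is bounded, and has support of measure $\lesssim\ell$. The discrete state equation, (10) and (12) give
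$$F_I=\langle z_h,\varphi_h\rangle\le\|\nabla z_h\|\|\varphi_h\|_{-1}\lesssim\ell^2\omega(\ell)^{1/2}.\qquad∎$$

### Proof of Theorem 4.1

By Lemma 3.1 it suffices to bound $\mu_h$ from above.

**1. Smooth targets.** Since $J(u)\le J(d)\lesssim\alpha$, Lemma 3.2 and (3) give
$$\|\nabla u_h\|\lesssim1,\qquad\|u_h-d\|\lesssim\ell,\qquad\int\alpha_h|\nabla u_h|^2\lesssim\ell^2.$$
The critical values of $d$ form a compact set containing $0$, which is null by Sard's theorem. The range of $d$ therefore contains an open interval of regular values. Fix a nonzero smooth $\chi$ with compact support in this interval. Put $k:=\ell^{-1/2}$ and $\phi(t):=\chi(t)\cos kt$. Then
$$\phi(d)=k^{-1}\,\frac{\chi(d)\nabla d}{|\nabla d|^2}\cdot\nabla\sin(kd).$$
Integration by parts gives $\|\phi(d)\|_{-1}\lesssim k^{-1}$. The same argument with $\cos 2kd$ gives $\|\phi(d)\|^2=\frac12\|\chi(d)\|^2+O(k^{-1})$.

The function $v:=\mathcal I_h\phi(u_h)\in V_h$ satisfies
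$$\|v-\phi(d)\|\lesssim k\big(h\|\nabla u_h\|+\|u_h-d\|\big)\lesssim k^{-1}.$$
Thus $\|v\|\gtrsim1$ and $\|v\|_{-1}^2\lesssim\ell$. By (5), $\int\alpha_h|\nabla v|^2\lesssim k^2\ell^2=\ell$. Hence $\mu_h\lesssim\ell=\alpha^{1/4}$.

**2. Layers at any accuracy.** Lemmata 3.2 and 4.4 give $\int\alpha_h|\nabla u_h|^2\lesssim\ell^{3/2}$. Taking $k=1$ in (9), we obtain $\mu_h\lesssim\ell^{1/2}+\omega(\ell)\lesssim\alpha^{1/8}$.

**3. Layers below the threshold.** Now (9) reads $\mu_h\lesssim k^2\ell\,\omega(\ell)^{1/2}+\omega(\ell/k)$. For $n=1,2,3$ choose $k=1$, $\lfloor\ell^{-1/6}\rfloor$ and $\lfloor\ell^{-1/4}\rfloor$ respectively. This gives
$$\mu_h\lesssim\ell^2,\qquad\mu_h\lesssim\ell^{7/6}|\log\ell|,\qquad\mu_h\lesssim\ell^{5/6},$$
which are the stated bounds. ∎

### Proof of Theorem 4.2

By Lemmata 3.1 and 3.2(ii), it suffices to construct $a$ with $J(u_a)<(1+\varepsilon^2)J(u)$ and a suitable lower bound on $\mu(a)$. The choice $a=\alpha$, together with (3), proves the first case.

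The other constructions involve a small constant $\delta>0$, which is fixed before $\alpha\to0$. Constants written as $C$ are independent of $\delta$. Those in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on it.

**1. Smooth targets.** For a constant $a=\beta$, take $w=d$ in (4). This gives $|||u_\beta-d|||_\alpha\le\beta\|\nabla\Delta d\|$. Applied with $\beta=\alpha$, it shows through (2) that $J(u)=\alpha\|\nabla d\|^2-O(\alpha^2)$. For $\beta=\delta\alpha^{1/2}$, the relative error is therefore at most $C\delta+o(1)$, while $\mu(\beta)\ge2\delta^{1/2}\alpha^{1/4}$.

**2. Layers above the threshold.** We first record that, if $a=1$ outside $N_B$, then
$$\|v\|_{H^1(\Omega\setminus\overline{N_B})}+\|v\|_{\{|y|=B\}}\le C\,|||v|||_a.\tag{13}$$
Indeed, each component $G$ of $\Omega\setminus\overline{N_B}$ is uniformly bi-Lipschitz equivalent to a fixed Lipschitz domain. It contains the support of a fixed smooth function $\psi_G$ with integral one. Hence $\|v\|_G\le C(\|\nabla v\|_G+|\langle v,\psi_G\rangle|)$, and $|\langle v,\psi_G\rangle|\le C\|v\|_{-1}$. The trace theorem completes (13).

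Let $\varepsilon>\varepsilon_*$. By (7), we can fix $\tau>0$ so small that $V(t):=(1-\tau)V_*(t)+\tau(1-t/L)_+$ satisfies $j(V)<(1+\varepsilon^2)j_0$. On $(0,L)$ we have $-V'\asymp1$. Define
$$a:=\frac{\delta\ell^{5/2}}{|V'(|y|)|}\ \text{ in }N_L,\qquad a:=1\ \text{ elsewhere}.$$
Let $|||v|||_a=1$. Integration along normals and (13) give
$$\|v\|^2\lesssim1+\ell^2\|\nabla v\|_{N_L}^2\lesssim\ell^{-1/2},$$
so $\mu(a)\gtrsim\alpha^{1/8}$.

We apply (4) with $w=w_V$, for which $a\nabla w_V=\delta\ell^{3/2}|\sigma|\nu\mathbf 1_{N_L}$. Multiplying $\nu$ by a fixed cutoff gives a smooth field $\tilde\nu$ that equals $\nu$ near $\Gamma$ and has $\operatorname{div}\tilde\nu\in H^1_0(\Omega)$. Then
$$\Big|\int_{N_L}\nu\cdot\nabla v\Big|\le|\langle v,\operatorname{div}\tilde\nu\rangle|+\int_{\Omega\setminus N_L}|\tilde\nu\cdot\nabla v|\le C.$$
Lemma 4.3 gives $|\langle w_V-d,v\rangle_{-1}|\lesssim\ell^{15/8}$. Consequently
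$$J(u_a)^{1/2}\le J(w_V)^{1/2}+|||u_a-w_V|||_\alpha\le\big((m\,j(V))^{1/2}+C\delta+o(1)\big)\ell^{3/2}.$$
For small $\delta$, Lemma 4.4(ii) yields $J(u_a)<(1+\varepsilon^2)J(u)$.

**3. The planar construction.** We alternate conducting bands with poorly conducting gaps. The thickness of each band is modulated in two ways. A slow modulation lets the band draw a prescribed flux from the adjoint state, which sustains the overshoot. A pair of short bulges makes the value of a function on that band visible in its $H^{-1}$ norm.

Fix a truncation $V$ of $V_0$ with $j(V)<(1+\varepsilon^2)j_0$, and write $w_V=U(y)$. Then $U\in C^2(\mathbb R)$ and $U(-y)=1-U(y)$. Choose $B>1$ with $U=1$ on $[B-1,\infty)$, and put $M:=\max|U''|$. Set
$$k:=\lfloor\ell^{-1/6}\rfloor,\qquad g:=\frac{2B}k,\qquad\lambda:=\frac\ell k\asymp\ell^{7/6},\qquad\beta:=\frac{\delta^2\ell^{7/2}}{4BM},$$
$$U_i:=U(-B+ig),\qquad\theta_i:=\frac{2U_i-U_{i-1}-U_{i+1}}{Mg^2}\in[-1,1].$$
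Note that $U_0=U_1=0$ and $U_k=U_{k+1}=1$.

Parametrise $\Gamma$ by arclength $s$ and let $\xi(s):=\cos(2\pi s/|\Gamma|)$. Fix $Z\in C_c^\infty(\Omega)$ with $Z=\xi(s)$ near $\Gamma$, and put $\zeta:=\delta\ell^{3/2}Z$.

Choose smooth functions $b_1,\dots,b_{2k}:\Gamma\to[0,1]$ of period $|\Gamma|/2$. We take them to be translates of one another with disjoint supports, $|b_i'|\lesssim k$ and $\int b_i^2\asymp1/k$. Their periodicity gives $\int b_i\xi=0$. For $1\le i\le k$ define
$$T_i:=\delta\Big(\frac{2+\theta_i\xi}k+b_i\Big),\qquad Y_i:=Y_{i-1}+g+T_i,$$
starting from
$$Y_0:=-B+\sum_{i=1}^kT_i(U_i-1)+\frac{kg^3\ell^2\zeta}{12\beta}.$$
The gaps and the bands are
$$G_i:=\{Y_{i-1}<y<Y_{i-1}+g\},\qquad R_i:=\{Y_{i-1}+g<y<Y_i\}.$$
Let $S$ be their union. We set $a:=\beta$ on the gaps and $a:=1$ elsewhere.

Near $\Gamma$ we have $\ell^2\zeta/\beta=4BM\xi/\delta$. Also $\sum T_i\le4\delta$ and $\sum|T_i'|\lesssim k$. It follows that
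$$|Y_i+B-ig|\le C\delta+o(1),\qquad|Y_i'|\lesssim k,\tag{14}$$
so $S\subset N_{B+1}$ for small $\delta$.

**4. Stability of the planar construction.** Let $|||v|||_a=1$. By density we may take $v$ smooth. Integrating along normals from $|y|=B+1$ and using (13) gives
$$\|v\|_{\Omega\setminus S}\le C,\qquad\int_\Gamma v(Y_0(s),s)^2\,ds\le C.\tag{15}$$

Put $\rho_i:=\|\nabla v\|_{R_i}$, so that $\sum\rho_i^2\le1$. Let $\bar v_i(s)$ be the mean of $v$ over $Y_i-\delta/k<y<Y_i$, a segment contained in $R_i$. Let $c_i$ be the mean of $\bar v_i$ over $\Gamma$.

The derivative $\bar v_i'$ is the mean of $\partial_sv+Y_i'\partial_yv$, and $|\partial_yv|\le\ell|\nabla v|$. Hence
$$\sup_s|\bar v_i-c_i|^2\lesssim\int_\Gamma|\bar v_i'|^2\lesssim\rho_i^2/\lambda.$$
The oscillation of $v$ across $R_i$ at fixed $s$ has squared $L^2(\Gamma)$ norm $\lesssim\ell\rho_i^2$. Let $E_i(s)$ be the maximum of $|v-c_i|$ across $\overline{R_i}$. Since $T_i+g\lesssim1$ and $\int_\Gamma(T_i+g)\lesssim1/k$, we obtain
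$$\int_\Gamma E_i^2\lesssim\rho_i^2/\lambda,\qquad\ell\int_\Gamma(T_i+g)E_i^2\lesssim\rho_i^2.\tag{16}$$

Define $\tilde v:=c_i$ on $G_i\cup R_i$, and write $|\mathbf c|^2:=\sum c_i^2$. By (16) and integration across the gaps,
$$\|v-\tilde v\|_S^2\lesssim1+(\ell g)^2/\beta\lesssim1/\lambda,\qquad\|\tilde v\|_S^2\lesssim\lambda|\mathbf c|^2.\tag{17}$$

To bound $|\mathbf c|$, take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put
$$\psi:=\chi(k\ell y)\sum_{i=1}^kc_i(b_i-b_{k+i}).$$
The summands have disjoint supports of area $\lesssim k^{-2}$, and the cutoff equals $1$ on $S$. Thus $\|\psi\|_{H^1}\lesssim|\mathbf c|$ and $\|\psi\|_S^2\lesssim\lambda|\mathbf c|^2$.

The integral $\int_\Gamma(T_{i'}+g)(b_i-b_{k+i})$ vanishes for $i'\ne i$ and equals $\delta\int b_i^2$ for $i'=i$. The Jacobian changes $\langle\tilde v,\psi\rangle_S$ by only $O(\ell\lambda|\mathbf c|^2)$. Using (15), (17) and $\|v\|_{-1}\le1$, we find
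$$\lambda|\mathbf c|^2\lesssim\langle\tilde v,\psi\rangle_S=\langle v,\psi\rangle-\langle v,\psi\rangle_{\Omega\setminus S}-\langle v-\tilde v,\psi\rangle_S\lesssim|\mathbf c|.$$
Therefore $|\mathbf c|\lesssim1/\lambda$ and $\|v\|^2\lesssim1/\lambda$. We have proved that
$$\mu(a)\gtrsim\lambda\asymp\alpha^{7/24}.\tag{18}$$

**5. Accuracy of the planar construction.** Define $w_0\in H_0^1(\Omega)$ by $w_0:=d$ outside $S$, by $w_0:=U_i$ on $R_i$, and on $G_i$ by
$$w_0:=U_{i-1}+(U_i-U_{i-1})\frac tg+\frac{\ell^2\zeta}{2\beta}\,t(g-t),\qquad t:=y-Y_{i-1}.$$
Thus $-\beta\ell^{-2}\partial_y^2w_0=\zeta$ in the gaps.

The symmetry of $U$ gives $\sum_ig(U_{i-1}+U_i)/2=B$. With our choice of $Y_0$, this implies $\int(w_0-d)\,dy=0$ for every $s$. Lemma 4.3 therefore applies with $W=\int_{-\infty}^y(w_0-d)$. By (14),
$$|w_0-U(y)|\le C\delta+o(1),\qquad|\partial_yw_0|\lesssim1,\qquad|\partial_sw_0|\lesssim k.$$
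Jensen's inequality on each gap also gives $\int|\partial_yw_0|^2dy\le\int U'^2+o(1)$. We conclude that
$$J(w_0)\le m\ell^3\big(j(V)+C\delta+o(1)\big).\tag{19}$$

We use (4) with $w:=w_0+\Delta\zeta$, noting that $|||\Delta\zeta|||_\alpha\le C\delta\ell^{3/2}$. For $v$ as in part 4,
$$\mathcal R(v)=\langle a\nabla\Delta\zeta,\nabla v\rangle-\langle\zeta,v\rangle_{\Omega\setminus S}+\langle w_0-d,v\rangle_{-1}+\int_S(a\nabla w_0\cdot\nabla v-\zeta v).$$
The first two terms are bounded by $C\delta\ell^{3/2}$, because of $a\le1$ and (15). The third is $O(\ell^2\lambda^{-1/4})=o(\ell^{3/2})$, by Lemma 4.3 and (18).

In the last term we discard the tangential derivatives and replace $dx$ by $\ell\,dy\,ds$. The resulting error is
$$O\big(k(\beta\ell)^{1/2}+\ell^3\lambda^{-1/2}\big)=o(\ell^{3/2}).$$
Let $v_i^-$ and $v_i^+$ be the traces of $v$ at $y=Y_{i-1}$ and $y=Y_{i-1}+g$. After integration by parts across each gap, what remains is
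$$\sum_{i=1}^k\int_\Gamma\Big[\frac{\beta(U_i-U_{i-1})}{\ell g}(v_i^+-v_i^-)-\frac{\ell g\zeta}2(v_i^++v_i^-)-\ell\zeta\int_{Y_i-T_i}^{Y_i}v\,dy\Big]ds.$$

Since $U_1=U_0$, the trace $v_1^-$ occurs only in the middle term, where it contributes $O(\ell^{5/2})$ by (15). All other values of $v$ are taken on the closed bands. By (16), replacing $v$ by $c_i$ on $\overline{R_i}$ changes the sum by at most a constant times
$$\ell^{5/2}\sum_i\int_\Gamma E_i\lesssim\ell^{5/2}(k/\lambda)^{1/2}\asymp\ell^{11/6}.$$
After this replacement the middle terms vanish, because $\int_\Gamma\zeta=0$. Summation by parts turns the other terms into
$$\sum_{i=1}^kc_i\Big(\frac{\beta|\Gamma|Mg\,\theta_i}{\ell}-\ell\int_\Gamma\zeta T_i\Big).$$
Both expressions in the bracket equal $\delta^2\ell^{5/2}|\Gamma|\theta_i/(2k)$, so this sum is zero.

Hence $|||u_a-w_0|||_\alpha\le(C\delta+o(1))\ell^{3/2}$. For small $\delta$, (19) and Lemma 4.4(ii) give $J(u_a)<(1+\varepsilon^2)J(u)$. Together with (18), this completes the proof. ∎

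## 5 Consequences for the Adaptive Scheme

### 5.1 Constant Parameters

For smooth targets, Theorems 4.1 and 4.2 show that spatial variation of the parameter gains at most a constant factor. For layers, spatial variation is necessary for any improvement in order.

**Corollary 5.1.** *In Examples 2 and 3, for any fixed $\varepsilon>0$, an $\varepsilon$-accurate constant $\alpha_h=\beta$ satisfies $\beta\lesssim\alpha$. Hence $\operatorname{cond}\mathsf A\asymp h^{-2}\alpha^{-1/2}$.*

*Proof.* By (10), the set $\{\frac14\le u_h\le\frac34\}$ has measure $\lesssim\ell$. Then (11) gives $\|\nabla u_h\|^2\gtrsim\ell^{-1}$. Take $V(t)=(1-t/B)_+$, with $B$ fixed so large that $\|\nabla w_V\|\le\frac12\|\nabla u_h\|$. The function $\varphi_h:=u_h-\Pi_hw_V$ satisfies
$$\|\varphi_h\|_{-1}\lesssim J(u_h)^{1/2}+J(w_V)^{1/2}+h\|\nabla w_V\|\lesssim\ell^{3/2}.$$
Testing the discrete state equation with it gives
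$$\tfrac12\beta\|\nabla u_h\|^2\le\langle z_h,\varphi_h\rangle\lesssim\ell^3.$$
Thus $\beta\lesssim\ell^4$, and (6) applies. ∎

### 5.2 Parameters Accepted by the Estimator

Theorem 4.1 of [11] states that $\|(e_u,e_z)\|_X^2\le C(\eta_\alpha^2+\eta_h^2)$, with $C$ independent of $h$, $\alpha$ and $\alpha_h$. Here $\eta_h$ is the residual discretisation estimator defined there, and
$$\eta_\alpha:=\alpha^{-1/2}\|(\alpha_h-\alpha)\nabla u_h\|.$$

**Corollary 5.2.** *In Examples 2 and 3, suppose that $\eta_\alpha+\eta_h\le C_0\|(u,z)\|_X$ for a fixed $C_0$. Then, with constants depending on $C_0$,*
$$h^2\operatorname{cond}\mathsf A\gtrsim\begin{cases}\alpha^{-1/2}&\text{if }n=1,\\ \alpha^{-1/3}|\log\alpha|^{-1}&\text{if }n=2,\\ \alpha^{-1/4}&\text{if }n=3.\end{cases}$$

*Proof.* By the cited bound, $\alpha_h$ is $\varepsilon$-accurate for some fixed $\varepsilon$. From (10),
$$\int\alpha_h|\nabla u_h|^2\le\alpha\|\nabla u_h\|^2+\alpha^{1/2}\eta_\alpha\|\nabla u_h\|\lesssim\ell^3.$$
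Lemma 4.5 gives $\mu_h\lesssim k^2\ell^2+\omega(\ell/k)$. For $n=1,2,3$ take $k=1$, $\lfloor\ell^{-1/3}\rfloor$ and $\lfloor\ell^{-1/2}\rfloor$ respectively. ∎

As $\alpha\to0$ at any fixed relative tolerance, the estimator therefore rejects every parameter that achieves the third or fourth bound of Theorem 4.2. For the boundary layer, every parameter it accepts has a condition number of at least the order obtained with $\alpha_h=\alpha$.

## 6 Conclusions

We have determined the best conditioning that the scheme of [11] can achieve at a fixed relative accuracy, for three model targets on sufficiently fine, quasi-uniform, nonobtuse meshes. In one and two dimensions the orders are sharp for every $\varepsilon\ne\varepsilon_*$, apart from one logarithm. For layers, the order changes at the same accuracy $\varepsilon_*$ in dimensions one to three, independently of the shape of the interface.

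We have not settled the critical accuracy $\varepsilon=\varepsilon_*$, the planar logarithm, or the three-dimensional exponent below the threshold. The mesh size $h_0(\alpha)$ needed to resolve the constructions is also not quantified. The results concern the unpreconditioned nodal matrix studied in [11]. Graded meshes and preconditioned systems would need a separate analysis.
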